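# Even Harmonics and Light Phase-Resetting in a Kuramoto Model of the Circadian Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional models of the mammalian clock predict that phase dispersion damps the higher harmonics of the phase response to light. We ask whether this holds in the underlying oscillator model once transients have decayed. Without a moment closure, we compute the asymptotic response to a weak pulse for linearly stable synchronized states of infinite Kuramoto populations with analytic frequency densities. The answer depends on parity. For one noise-free population with a symmetric unimodal density, the weight of each even harmonic $n\ge2$ diverges at the synchronization threshold. Its magnitude relative to the first harmonic tends to $8n/(\pi(n^2-1))$, independently of the density, while the relative weights of the higher odd harmonics vanish. For one Cauchy population of half-width $\gamma$ with noise $D>0$, the second-harmonic weight tends to $(\gamma+D)^2/(2D(\gamma+2D))$ at threshold. This exceeds one exactly when $\gamma>\sqrt3\,D$.

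## Introduction

Light keeps the mammalian circadian clock in step with the day. The clock consists of thousands of coupled neurons in the suprachiasmatic nucleus (SCN), so the phase response curve (PRC) of an animal is a collective quantity. Since the neurons spread out in phase as the days lengthen, interpreting seasonal changes in the PRC requires knowing how this spread transforms the response of a single cell.

Collective PRCs have been derived for identical noisy oscillators [2] and for fully locked networks [3]. Levnajić and Pikovsky [4] separated the response into a prompt shift and a relaxation shift, and treated heterogeneous populations with the Ott–Antonsen ansatz [5]. Hannay, Booth and Forger [6] used this approach to assign a weight to each harmonic of the cellular PRC. The same authors then studied a two-population model of the SCN using the $m^2$ ansatz [1]. Both calculations damp the higher harmonics, and [1] offers this as a partial explanation for weak light responses in long days.

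These reductions assume that the state of the population extends holomorphically to complex natural frequencies in the upper half-plane. Cestnik and Pikovsky's treatment of resetting away from the Ott–Antonsen manifold [7] needs the same assumption when it is applied to heterogeneous frequencies. A pulse with higher harmonics violates the assumption, by a mechanism related to oscillator echoes [8]. A second harmonic in the *coupling* is also known to have a singular effect near threshold [9,10]. We therefore ask whether the higher harmonics are still damped after the population has relaxed.

We work with infinite populations, analytic frequency densities, linearly stable states and weak pulses, and obtain three results. First, we find the exact weight of every harmonic. Second, for a single symmetric population we show that odd and even harmonics obey different laws. Near threshold, the even ones are amplified without bound if the density is unimodal and noise is absent. For Cauchy frequencies we determine how much noise removes the amplification of the second harmonic there. Third, in a noise-free two-population Cauchy model that responds to light at all, the even weights decay only like $1/n$.

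## Results

### Formulation of the Model

#### Circadian Model

We use the continuum limit of the model in [1], allowing any finite number of populations. A cell of population $\sigma$ with natural frequency $\omega$ obeys
$$d\phi=\big[\omega+\operatorname{Im}(h_\sigma e^{-i\phi})\big]dt+\sqrt{2D}\,dW,\qquad h_\sigma=\sum_\tau K_{\tau\sigma}Z_\tau. \tag{1}$$
Here $Z_\tau$ is the mean of $e^{i\phi}$ over population $\tau$, $D\ge0$, and the noises are independent. We make the following assumption, which covers Cauchy and Gaussian frequencies.

**(A1)** Each frequency density $g_\sigma$ extends holomorphically to a strip $|\operatorname{Im}\omega|<2a$, where $|g_\sigma(\omega)|\le C/(1+|\omega|^2)$.

Fix a synchronized state, meaning a state that rotates uniformly at a frequency $\Omega$ with all $h_\sigma\neq0$. We pass to the rotating frame and measure frequencies from $\Omega$, so that the vector of order parameters is a constant $Z^*$.

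Light reaches only the ventral population $v$. Write $g=g_v$, choose the phase origin so that $h_v^*=H>0$, and put $b(\phi)=\omega-H\sin\phi$. Let $f_\omega$ be the stationary law of a ventral cell and let $z(\omega)=\int e^{i\phi}f_\omega$.

For $D>0$ this law is unique. For $D=0$ we make the usual choice in every population:

- A *locked* cell, $|\omega|<H$, sits at $\phi^*=\arcsin(\omega/H)$.
- A *drifting* cell, $|\omega|>H$, has density $f_\omega=V/(2\pi b)$, where $V=\operatorname{sgn}(\omega)\sqrt{\omega^2-H^2}$.

In both cases $f_\omega$ is the harmonic measure of the unit disc at $z$. Thus, for $D=0$ and $n\ge0$,
$$\int e^{in\phi}f_\omega=z^n,\qquad z=\frac{i\omega+\sqrt{H^2-\omega^2}}{H}. \tag{2}$$
The branch is the one with $|z|<1$ and $\operatorname{Re}z>0$ in the upper half-plane. For drifting cells, $z=i(\omega-V)/H$.

Let $Q(\phi)=\sum_n A_ne^{in\phi}$ be a smooth real cellular PRC. A pulse arrives at $t=0$, when the ventral field has laboratory phase $\psi$. It moves each ventral cell from $\phi$ to
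$$\Phi(\phi)=\phi+\epsilon q(\phi),\qquad q(\phi)=Q(\psi+\phi).$$
When $D=0$, the resulting change in $z$ contains the terms $A_{-n}\bar z^{\,n-1}$ for $n\ge2$. These are not holomorphic in $\omega$, which is the obstruction mentioned in the Introduction.

#### Macroscopic Model

In place of a closure we use an exact equation with memory, following Dietert [12]. Consider a piecewise continuous history $Z(\cdot)$ that is constant in the distant past. Let $\mathcal N[Z](t)$ be the order parameters of *unpulsed* populations driven by the corresponding fields, starting from their stationary laws. The true solution satisfies
$$Z(t)=\mathcal N[Z](t)+E(t)\,e_v,\qquad t\ge0. \tag{3}$$
Here $e_v$ is the ventral coordinate vector, and $E$ is the difference between the pulsed and unpulsed ventral order parameters when both populations are driven by the true field.

Lemmas 1–3 below are proved in the Supplementary Information. Throughout, $c$ and $C$ are positive constants independent of $\epsilon$ and $t$.

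**Lemma 1.** *Under (A1) there is a real-linear kernel $\chi$, with $|\chi(t)|\le Ce^{-ct}$, such that for small $\|u\|_\infty$,*
$$\Big|\mathcal N[Z^*+u](t)-Z^*-\int_0^\infty\chi(s)u(t-s)\,ds\Big|\le C\int_0^\infty e^{-cs}|u(t-s)|^2ds .$$

Regard $\chi$ as a real matrix and let $\hat\chi$ be its Laplace transform. Rotational symmetry gives $\hat\chi(0)\,iZ^*=iZ^*$. By linear stability we mean the following condition.

**(A2)** The only zero of $\det(I-\hat\chi(\lambda))$ in $\operatorname{Re}\lambda\ge0$ is a simple zero at $\lambda=0$.

For one noise-free population this is the criterion of Dietert, Fernandez and Gérard-Varet. If $g$ is even, unimodal and satisfies (A1), it holds for every coupling $K>K_c=2/(\pi g(0))$ [11, Section 6].

### Collective Phase Response Curves

#### Components of the Collective Response

The direct effect of the pulse is integrable in time, and its integral determines the final shift.

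**Lemma 2.** *Under (A1), $|E(t)|\le C|\epsilon|(1+t)^{-3/2}$ for small $\epsilon$.*

Let $\phi_t$ be the phase of a cell in the frozen field $H$, started at $\phi$. Define
$$e_\omega(t)=\int q(\phi)\,\partial_\phi\mathbb E\,e^{i\phi_t}\,f_\omega(d\phi),\qquad E_1(t)=\int g\,e_\omega(t)\,d\omega,\qquad S[q]=H\int_0^\infty E_1\,dt. \tag{4}$$

**Lemma 3.** *Under (A1) and (A2), for small $\epsilon$ there is $\Delta(\epsilon)=O(\epsilon)$ with $Z(t)\to e^{i\Delta(\epsilon)}Z^*$. The function $E_1$ is integrable, and*
$$\Delta_\infty(\psi):=\lim_{\epsilon\to0}\frac{\Delta(\epsilon)}{\epsilon}=\operatorname{Im}\big(\kappa S[q]\big)$$
*for a constant $\kappa\in\mathbb C$ that does not depend on $Q$ or $\psi$.*

A functional of this form appears in [12, Eq. (10)]. Our task is to evaluate it on a light pulse. Extending $S$ complex-linearly, we have
$$\Delta_\infty(\psi)=\sum_nG_nA_ne^{in\psi},\qquad G_n=\frac{\kappa S[e^{in\phi}]-\overline{\kappa S[e^{-in\phi}]}}{2i}. \tag{5}$$
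We call $G_n$ the weight of the $n$th harmonic. The harmonic is amplified if $|G_n|>1$.

#### Exact Fourier Weights

Suppose first that $D=0$, and set $\mu=2z^2/(1+z^2)$. For a locked cell, $e_\omega(t)=iq(\phi^*)\,z\,e^{-Ht\cos\phi^*}$, so
$$H\int_0^\infty e_\omega\,dt=i\mu\,q(\phi^*),\qquad\operatorname{Re}\mu=1. \tag{6}$$
The partial time integrals are $O((H^2-\omega^2)^{-1/2})$, which is integrable in $\omega$.

For a drifting cell, $\partial_\phi\phi_t=b(\phi_t)/b(\phi)$. Hence
$$\int_0^Te_\omega\,dt=\int\frac qb\,\big(e^{i\phi_T}-e^{i\phi}\big)f_\omega\,d\phi .$$
Under $f_\omega$, both exponentials have mean $z$ and variance $1-|z|^2$. The integral is therefore bounded by $2\|q\|_\infty\sqrt{1-|z|^2}/(|\omega|-H)$. This is $O((|\omega|-H)^{-3/4})$, which is integrable against $g$.

We may thus take Cesàro limits in $T$ inside the frequency integral. The time average of $e^{i\phi_T}$ is $z$, and $H(z-e^{i\phi})=b'+i(b-V)$. The contribution of a drifting cell to $S[q]$ is consequently
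$$\int q\,\big[-f_\omega'+i(f_\omega-2\pi f_\omega^2)\big]d\phi. \tag{7}$$

For such a cell $\mu=-2|z|^2/(1-|z|^2)$. Parseval's identity and (2) then give $2\pi\int e^{in\phi}f_\omega^2=(n+1-\mu)z^n$ for $n\ge0$. Combining (6) and (7), we obtain
$$S[e^{in\phi}]=i\int g\,\mu z^n\,d\omega,\qquad S[e^{-in\phi}]=i\int g\,\big(\mu-2n\mathbf 1_{|\omega|>H}\big)\bar z^{\,n}\,d\omega. \tag{8}$$

Now suppose that $D>0$. Then $\partial_\phi\mathbb Ee^{i\phi_t}$ decays exponentially, uniformly in $\omega$ (see the proof of Lemma 1). By the backward equation, $Y_\omega=H\int_0^\infty\partial_\phi\mathbb Ee^{i\phi_t}dt$ is a periodic solution of
$$DY'+bY=H(z-e^{i\phi}),\qquad\int Y\,d\phi=0. \tag{9}$$
This solution is unique, because a nonzero real solution of the homogeneous equation has constant sign.

The stationary flux is $bf_\omega-Df_\omega'=(\omega-H\operatorname{Im}z)/2\pi$, and $b(\pi-\phi)=b(\phi)$. Substitution in (9) then shows that
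$$\operatorname{Im}Y_\omega(\phi)=1-2\pi f_\omega(\pi-\phi). \tag{10}$$
We have proved the following.

**Theorem 1.** *Under (A1) and (A2), the collective PRC is given by (5). For $D=0$ and $n\ge0$,*
$$G_n=\int g\,z^n\operatorname{Re}(\kappa\mu)\,d\omega-n\bar\kappa\int_{|\omega|>H}g\,z^n\,d\omega. \tag{11}$$
*For $D>0$, $G_n=\iint e^{in\phi}\operatorname{Im}(\kappa Y_\omega)\,f_\omega\,g\,d\phi\,d\omega$.*

#### Single Population Case

Consider one population with $g$ even, $Z^*=R>0$ and $H=KR$. Let $R_n=\iint\cos(n\phi)f_\omega\,g$ be its Daido order parameters. Immediately after the pulse, the mean phase has moved by $\epsilon R^{-1}\iint q\cos\phi\,f_\omega\,g$ to first order. The prompt weights are therefore, as in [1,6],
$$P_n=\frac{R_{n-1}+R_{n+1}}{2R}. \tag{12}$$

By the symmetry $(\phi,\omega)\mapsto(-\phi,-\omega)$, the kernel $\chi$ commutes with complex conjugation, so $\kappa$ is real. A constant $Q$ simply rotates the state. Hence $G_0=1$, which determines $\kappa$. Equations (6), (7) and (10) now take a common form:
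$$G_n=\kappa\Big(R_n-\iint\cos(n\phi)\,L_\omega(\phi)\,g(\omega)\,d\phi\,d\omega\Big). \tag{13}$$
Here $L_\omega=0$ for locked cells, and $L_\omega(\phi)=2\pi f_\omega(\phi)f_\omega(\pi-\phi)$ for drifting or noisy cells.

The function $L_\omega$ is invariant under $\phi\mapsto\pi-\phi$, whereas $\cos n\phi$ is multiplied by $(-1)^n$. The second term of (13) therefore vanishes for odd $n$.

For $D=0$, substitute $\omega=H\sin\phi$ for locked cells. For drifting cells, substitute $\omega=\pm\frac H2(r+r^{-1})$, so that $z=\pm ir$. Equation (11) becomes
$$\begin{aligned}\frac{G_n}{\kappa H}={}&\int_{-\pi/2}^{\pi/2}g(H\sin\phi)\cos\phi\cos n\phi\,d\phi\\&-\cos\frac{n\pi}2\int_0^1g\big(\tfrac H2(r+r^{-1})\big)\big[2r^n+nr^{n-2}(1-r^2)\big]dr.\end{aligned} \tag{14}$$

Let $g$ be unimodal and let $K\downarrow K_c$, so that $H\to0$. For $n=1$ the right side of (14) tends to $\pi g(0)/2$. For $n\ne1$, dominated convergence gives the limit
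$$-g(0)\cos\frac{n\pi}2\Big[\frac2{n^2-1}+\frac{4n-2}{n^2-1}\Big]=-g(0)\,\frac{4n\cos(n\pi/2)}{n^2-1}.$$
For $n=0$ the right side of (14) is nonnegative by unimodality and tends to zero. Since $G_0=1$, it follows that $\kappa H\to+\infty$.

**Theorem 2.** *Consider one population with an even density satisfying (A1).*

*(i) For any $D\ge0$ and any state satisfying (A2), $G_n=G_1R_n/R$ for all odd $n$.*

*(ii) If $D=0$ and $g$ is unimodal, then $G_1\to\infty$ as $K\downarrow K_c$, and for each $n\ge2$,*
$$\frac{G_n}{G_1}\longrightarrow\begin{cases}(-1)^{n/2+1}\,\dfrac{8n}{\pi(n^2-1)},&n\text{ even},\\[2mm]0,&n\text{ odd}.\end{cases}$$

In this limit the second harmonic is amplified more than the first, by a factor of $16/(3\pi)\approx1.70$. The fourth harmonic is amplified with its sign reversed.

#### Application to Light PRCs

Light PRCs have substantial higher harmonics [1], so these weights affect their shape. For example, $Q=\sin\phi+\beta\sin2\phi$ has two zeros when $|\beta|<\frac12$. Its collective PRC is $\sin\psi\,(G_1+2\beta G_2\cos\psi)$. In the setting of Theorem 2(ii), this has four zeros near threshold whenever $|\beta|>3\pi/32\approx0.295$. Dispersion can thus give the population a second stable zero that no cell has.

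For Cauchy frequencies of half-width $\gamma$ and $D=0$, the weights are explicit at every $K>2\gamma$. Here $R^2=1-2\gamma/K$ and $z(i\gamma)=R$. Taking residues at $i\gamma$ gives $R_n=R^n$ and $\kappa^{-1}=\mu(i\gamma)=2R^2/(1+R^2)$. By (12) and (13), $G_n=P_n$ for odd $n$.

Since $z^2(\mu-2)+\mu=0$, the drifting cells drop out of $G_2+G_0$ in (11). This leaves
$$G_2+1=2\kappa\int_{-H}^Hg(\omega)\big(1-\omega^2/H^2\big)d\omega .$$
Using $\gamma/H=(1-R^2)/2R$, we find
$$G_2=\frac{1+R^2}{\pi R^4}\Big[(1+R^2)^2\arctan R-R(1-R^2)\Big]-1. \tag{15}$$

To compare this with $P_2=(1+R^2)/2$, put $F(R)=\pi R^4(1+R^2)^{-3}(G_2-P_2)$. Then $F(0)=F(1)=0$ and
$$F'(R)=\frac{2R^2\,(4-3\pi R+4R^2)}{(1+R^2)^4}.$$
The derivative changes sign exactly once in $(0,1)$, from positive to negative. Hence $F>0$ on $(0,1)$.

**Theorem 3.** *For one noise-free Cauchy population with $0<R<1$,*
$$G_n=P_n=\tfrac12R^{n-2}(1+R^2)\qquad\text{for odd }n\ge1 .$$
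*The second weight is given by (15), and $G_2>P_2$.*

The Ott–Antonsen weights are therefore exact for every odd harmonic, but they underestimate the second harmonic at every coupling. The table gives the second-harmonic weight at three values of $R$.

| $R$ | $m^2$ ansatz, $(1+R^8)/2$ | Ott–Antonsen, $(1+R^2)/2$ | Exact, Eq. (15) |
|---|---|---|---|
| 0.8 | 0.584 | 0.820 | 0.946 |
| 0.6 | 0.508 | 0.680 | 1.056 |
| 0.3 | 0.500 | 0.545 | 2.139 |

#### Effect of Noise

The reduced equations of [1] contain heterogeneity and noise only through the sum $\gamma+D$. To separate their effects, take one Cauchy population with $D>0$. The moments $z_k=\int e^{ik\phi}f_\omega$ satisfy
$$2(kD-i\omega)z_k=H(z_{k-1}-z_{k+1}),\qquad k\ge1 .$$
For $H<D$, iteration gives $|z_k|\le(H/D)^k$ and power series in $H$ that converge uniformly in $\omega$. In particular,
$$z_1=\frac{H(1-z_2)}{2(D-i\omega)},\qquad z_2=\frac{H^2}{4(D-i\omega)(2D-i\omega)}+O(H^4).$$
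Integrating against $g$ gives
$$R(H)=\frac H{2(\gamma+D)}\Big[1-\frac{H^2}{4(\gamma+D)(\gamma+2D)}+O(H^4)\Big]. \tag{16}$$
Thus $K=H/R(H)$ defines a branch of synchronized states emerging at $K_c=2(\gamma+D)$.

We check (A2) for small $H$. By symmetry, $\chi$ is diagonal, with entries $\chi_+$ in the real direction and $\chi_-$ in the imaginary direction. The proof of Lemma 1 shows that as $H\to0$ both entries converge to $(\gamma+D)e^{-(\gamma+D)t}$, under a common bound $Ce^{-ct}$. Hence $1-\hat\chi_\pm\to\lambda/(\lambda+\gamma+D)$ uniformly on $\operatorname{Re}\lambda\ge-c/2$.

By Rouché's theorem, each of these two functions has exactly one zero in that half-plane. For $1-\hat\chi_-$ it is the rotational zero at the origin. The function $1-\hat\chi_+$ is negative at $-c/2$, and its value at the origin is $1-KR'(H)$, which is positive by (16). Its zero is therefore negative, and (A2) holds.

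Parseval's identity gives
$$\int e^{in\phi}(f_\omega-L_\omega)\,d\phi=-\sum_{k\ne0}(-1)^kz_kz_{n+k}.$$
Up to $O(H^4)$, this equals $2\operatorname{Re}z_1^2$ for $n=0$ and $|z_1|^2-\bar z_2$ for $n=2$. To the same accuracy, (13) therefore yields
$$\frac1\kappa=\frac{H^2}{2(\gamma+D)^2},\qquad\frac{G_2}\kappa=\frac{H^2}{4(\gamma+D)}\Big[\frac1D-\frac1{\gamma+2D}\Big].$$

**Theorem 4.** *For one Cauchy population with $D>0$, the branch emerging at $K_c$ is linearly stable near $K_c$, and along it*
$$\lim_{K\downarrow K_c}G_2=\frac{(\gamma+D)^2}{2D(\gamma+2D)} .$$
*The limit exceeds one if and only if $\gamma>\sqrt3\,D$.*

With $\gamma+D$ held fixed, this limit takes every value in $(\frac14,\infty)$, whereas the reduced model always gives $\frac12$. At fixed $D>0$ we still have $G_1=\kappa R\to\infty$, so the first harmonic dominates sufficiently close to threshold.

#### Two Population Case

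We return to the ventral–dorsal model, or any finite network, with $D=0$. Moving the contour in (8) to $\operatorname{Im}\omega=a$ shows that $S[e^{in\phi}]$ is exponentially small as $n\to\infty$.

For $S[e^{-in\phi}]/i$, use the substitutions that led to (14), and put $J_n=(-i)^ng(H)+i^ng(-H)$. By integration by parts, the locked cells contribute
$$H\int_{-\pi/2}^{\pi/2}g(H\sin\phi)\,e^{-i(n-1)\phi}d\phi=-\frac{HJ_n}n+O(n^{-2}).$$
The integrals for the drifting cells concentrate at $r=1$ and contribute
$$-H\sum_\pm(\mp i)^n\int_0^1g\big(\pm\tfrac H2(r+r^{-1})\big)\big[r^n+nr^{n-2}(1-r^2)\big]dr=-\frac{3HJ_n}n+O(n^{-2}).$$
Inserting the sum in (5) proves the following.

**Theorem 5.** *Under (A1) and (A2) with $D=0$, as $n\to\infty$,*
$$G_n=-\frac{2H\bar\kappa\,i^n}{n}\Big[g(H)+(-1)^ng(-H)\Big]+O(n^{-2}).$$

The high harmonics are thus carried by the cells at the two edges of the locking band. If $\kappa=0$, light has no first-order effect at all. Otherwise, for Cauchy frequencies, the even weights have exact order $1/n$. The $m^2$ ansatz predicts order $R_v^{\,n^2-2n}$, where $R_v$ is the ventral coherence.

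### Seasonal Effects on Light Resetting

Two consequences bear on the seasonal theory of [1]. Both concern noise-free Cauchy populations.

First, [1] proposes comparing prompt and asymptotic shifts to detect seasonal changes in the asymmetry of ventral–dorsal coupling. By Theorem 3, the two responses already differ in a single symmetric population whenever $A_2\ne0$. However, their difference $\Delta_R$ then contains only even harmonics. The combination $\Delta_R(\psi)-\Delta_R(\psi+\pi)$, measured with pulses half a cycle apart, vanishes for that population and so avoids this particular confound.

Second, the free-running frequency affects the parity pattern. Let $\nu$ be the difference between $\Omega$ and the center of the ventral frequency distribution. If (A2) holds and $\kappa\ne0$, Theorem 5 gives
$$\lim_{k\to\infty}\Big|\frac{G_{2k+1}}{G_{2k}}\Big|=\frac{|g(H)-g(-H)|}{g(H)+g(-H)}=\frac{2H|\nu|}{H^2+\nu^2+\gamma^2}.$$
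An after-effect that pulls the clock away from the ventral frequency therefore restores the high odd harmonics.

## Discussion

Damping of the higher harmonics describes the prompt response in [1,6], but it need not survive relaxation. In a symmetric population, the relative weights of the odd harmonics are fixed by the phase distribution. The even weights contain the additional term $L_\omega$, which is quadratic in the law of each cell. They can therefore distinguish dispersion caused by permanent differences between cells from dispersion caused by noise.

Our results concern weak pulses, infinite populations and sinusoidal mean-field coupling. With noise, we verified (A2) only for one Cauchy population near threshold, and elsewhere it is a hypothesis. We have not determined whether heterogeneity or noise dominates in the SCN. Theorem 4 shows that this must be known before a seasonal loss of light sensitivity is attributed to the damping of harmonics.

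## Supplementary Information

The stability theorems of [11,12] require the perturbation to be small in norms that measure regularity in $\omega$. A pulse introduces the square-root singularities of $\bar z$, so we argue directly.

### Proof of Lemma 1

Treat each population separately. After a rotation its field is $h=H+\eta(t)$, where $H>0$ and $\eta$ is linear in $u$.

*The case $D=0$.* The variable $w=e^{i\phi}$ satisfies
$$\dot w=i\omega w+\tfrac12(h-\bar hw^2). \tag{17}$$
For real $\omega$, the flow consists of Möbius automorphisms of the disc [13], which carry harmonic measures to harmonic measures. Hence the mean of $e^{i\phi}$ over cells of frequency $\omega$ also solves (17).

For $\operatorname{Im}\omega\ge0$ the closed disc is forward invariant, and this solution is holomorphic in $\omega$ [5]. We may therefore integrate it against $g$ along $\operatorname{Im}\omega=a$. On that line, $y=w-z$ satisfies
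$$\dot y=-(Hz-i\omega)y+\tfrac12(\eta-z^2\bar\eta)+O(|y|^2+|\eta||y|),$$
where $\operatorname{Re}(Hz-i\omega)\ge a$. For small $\|\eta\|_\infty$, the function $y$ is uniformly small in the distant past, and it follows that $|y(t)|\le C\int_0^\infty e^{-as/2}|\eta(t-s)|ds$. In Duhamel's formula, the linear term defines $\chi$, and Cauchy–Schwarz gives the stated bound on the remainder.

*The case $D>0$.* In a frame turning at speed $\omega$, the drift and all its $\phi$-derivatives are bounded uniformly in $\omega$. The time-one transition densities are thus bounded below, and bounded in each $C^k$, uniformly in $\omega$ and over bounded sets of fields.

By Doeblin's argument and this smoothing, the Fokker–Planck propagator $U(t,s)$ has norm at most $C_ke^{-c(t-s)}$ on zero-mass functions in $C^k$. Likewise, $f_\omega$ is uniformly bounded in each $C^k$, and $|\partial_\phi\mathbb Ee^{i\phi_t}|\le Ce^{-ct}$.

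Let $U^*$ be the propagator for $\eta=0$, and put $B_sf=-\partial_\phi[\operatorname{Im}(\eta(s)e^{-i\phi})f]$. The density equals $f_\omega+y_1+y_2$, where
$$y_1(t)=\int_{-\infty}^tU^*(t,s)B_sf_\omega\,ds,\qquad y_2(t)=\int_{-\infty}^tU(t,s)B_sy_1(s)\,ds .$$
The term $y_1$ defines $\chi$, and $y_2$ obeys the quadratic bound. The kernel is continuous in $H$, and all bounds remain uniform as $H\to0$. ∎

### Proof of Lemma 2

For $D>0$, the pulse changes $f_\omega$ by a zero-mass function of size $O(\epsilon)$. The bound on $U$ then gives $|E|\le C|\epsilon|e^{-ct}$.

Let $D=0$. Fix $t$, let $M_\omega$ be the time-$t$ map of (17) in the true field, and set
$$F_\omega(w)=e^{-i\omega t}\big[M_\omega(w)-M_\omega(0)\big],\qquad|w|\le1,\quad\operatorname{Im}\omega\ge0 .$$
The difference of two solutions of (17) has logarithmic derivative $i\omega-\frac12\bar h(w_1+w_2)$. Hence $|F_\omega|\le e^{t\|h\|_\infty}$. For real $\omega$ we have $|F_\omega|\le2$, so the Phragmén–Lindelöf principle gives $|F_\omega|\le2$ throughout the half-plane.

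Write
$$F_\omega(e^{i\Phi(\phi)})-F_\omega(e^{i\phi})=\sum_nd_n(\omega)e^{in\phi}.$$
Each $d_n$ is bounded and holomorphic in the upper half-plane. By (2),
$$E(t)=\int g\,e^{i\omega t}\Big[\sum_{n\ge0}d_nz^n+\sum_{n\ge1}d_{-n}\bar z^{\,n}\Big]d\omega. \tag{18}$$

*Negative coefficients.* We use a classical argument about circle diffeomorphisms [14]. For $k,n\ge1$, substitute $x=\phi+\frac k{k+n}\epsilon q(\phi)$ to obtain
$$\int e^{i(k\Phi+n\phi)}d\phi=\int e^{i(k+n)x}\Big(\frac{d\phi}{dx}-1\Big)dx=O\big(|\epsilon|(k+n)^{-5}\big).$$
The Taylor coefficients of $F_\omega$ are at most 2 in modulus. Summing over $k$ gives $|d_{-n}|\le C|\epsilon|n^{-4}$.

*The first sum in (18).* By the maximum principle, this sum is bounded by $4+\sum_{n\ge1}|d_{-n}|$. It is holomorphic in $\omega$, so its contour may be moved to $\operatorname{Im}\omega=a$, where $\sup|z|<1$. The substitution $x=\Phi(\phi)$ gives $|d_n|\le C|\epsilon|(1+n)$. This part of (18) is therefore $O(|\epsilon|e^{-at})$.

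*The second sum in (18).* For $t\le1$ the bound on $d_{-n}$ suffices, so let $t\ge1$. Put $W_n=g\bar z^{\,n}$, and let $\xi$ denote the distance from $\omega$ to $\{\pm H\}$. By (2) and (A1),
$$|W_n'|\le\frac{Cn(1+\xi^{-1/2})}{1+\omega^2},\qquad|W_n''|\le\frac{Cn^2(1+\xi^{-3/2})}{1+\omega^2}.$$
For $|s|\le1$, use the first bound where $\xi\le2|s|$ and the second elsewhere. This gives
$$\|W_n(\cdot+s)-2W_n+W_n(\cdot-s)\|_1\le Cn^2|s|^{3/2},$$
and the same estimate is trivial for $|s|>1$.

Choose an even Schwartz function $\rho$ of integral one whose Fourier transform is supported in $(-1,1)$, and put $\rho_t(\omega)=t\rho(t\omega)$. Averaging the second difference against $\rho_t$ gives $\|W_n-W_n*\rho_t\|_1\le Cn^2t^{-3/2}$.

The function $e^{i\omega t}(W_n*\rho_t)$ is integrable and has positive spectrum, so it lies in the Hardy space $H^1$ of the upper half-plane. Its product with $d_{-n}$ also lies in $H^1$ and therefore has integral zero. The second part of (18) is thus at most
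$$C\sum_{n\ge1}|\epsilon|n^{-4}\,n^2t^{-3/2}\le C|\epsilon|t^{-3/2}. \qquad ∎$$

### Proof of Lemma 3

*The resolvent.* Let $\Gamma$ solve $\Gamma=\chi+\chi*\Gamma$, with convolution on $[0,t]$. Then
$$\hat\Gamma-\hat\chi=\hat\chi(I-\hat\chi)^{-1}\hat\chi .$$
On a half-plane extending slightly past the imaginary axis, $\hat\chi$ tends to zero at infinity and is square integrable on vertical lines. By (A2), we may move the inversion contour just past that axis, crossing only a simple pole at zero. The residue has range in $\ker(I-\hat\chi(0))$, which is spanned by $iZ^*$. After decreasing $c$, we obtain
$$\Gamma(t)=iZ^*\ell(\cdot)+O(e^{-ct}) \tag{19}$$
for a real-valued, real-linear functional $\ell$.

*Convergence.* We construct phases $\beta_j$ at times $t_j=jT$, starting with $\beta_0=0$. The number $T\ge1$ is chosen below. Put $c'=c/4$, $\epsilon_j=|\epsilon|(1+j)^{-3/2}$, and
$$\delta_j=\sup_{s<t_j}e^{-c'(t_j-s)}\big|Z(s)-e^{i\beta_j}Z^*\big|,$$
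so that $\delta_0=0$. Suppose for now that $Z-Z^*$ and the $\beta_j$ remain small enough for Lemma 1 to apply.

The map $\mathcal N$ commutes with rotations and time shifts. By (3) and Lemmas 1 and 2, the function $u(t)=e^{-i\beta_j}Z(t_j+t)-Z^*$ therefore satisfies
$$u=\chi*u+p+\tilde p\quad\text{on }[0,T],$$
where $p(t)=\int_{-\infty}^0\chi(t-s)u(s)\,ds$ and
$$|p(t)|\le C\delta_je^{-ct},\qquad|\tilde p(t)|\le C\Big(\epsilon_j+\delta_j^2+\int_0^t|u|^2\Big).$$
Since $u$ is bounded, Gronwall's inequality gives $|u|\le C_T(\delta_j+\epsilon_j)$. Hence $|\tilde p|\le C_T(\epsilon_j+\delta_j^2)$. Solving the linear equation with (19), we find
$$u(t)=i\alpha_jZ^*+O(\delta_je^{-c't})+O_T(\epsilon_j+\delta_j^2),\qquad\alpha_j=\ell\Big(\int_0^\infty p\Big)=O(\delta_j).$$
Only the subscripted constants depend on $T$. Setting $\beta_{j+1}=\beta_j+\alpha_j$ gives
$$\delta_{j+1}\le Ce^{-c'T}\delta_j+C_T(\epsilon_j+\delta_j^2).$$

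Fix $T$ so that $Ce^{-c'T}\le\frac14$. For small $\epsilon$, induction gives $\delta_{j+1}\le\frac12\delta_j+C_T\epsilon_j$, and hence $\delta_j\le C\epsilon_j$. The $\alpha_j$ are then summable, so $\beta_j$ and $Z-Z^*$ are $O(\epsilon)$. By continuity, the smallness assumed above persists for all time. With $\Delta(\epsilon)=\lim\beta_j$, we obtain
$$\big|Z(t)-e^{i\Delta(\epsilon)}Z^*\big|\le C|\epsilon|(1+t)^{-1/2}. \tag{20}$$

*The derivative.* As $\epsilon\to0$, the ventral field converges uniformly to $H$. Since $|\partial_\phi\phi_t|\le e^{Ct}$ uniformly in $\omega$, dominated convergence gives $E(t)/\epsilon\to E_1(t)$ for each $t$. Lemma 2 then shows that $|E_1|\le C(1+t)^{-3/2}$.

By (3) and Lemma 1, for each fixed $t$,
$$\frac{Z(t)-Z^*}\epsilon\longrightarrow u_1(t):=E_1(t)e_v+(\Gamma*E_1e_v)(t).$$
Equation (20) implies
$$\limsup_{\epsilon\to0}\Big|iZ^*\frac{\Delta(\epsilon)}\epsilon-u_1(t)\Big|\le C(1+t)^{-1/2}.$$
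By (19), $u_1(t)\to iZ^*\ell\big(e_v\int_0^\infty E_1\big)$ as $t\to\infty$. Defining $\kappa$ by $\ell(xe_v)=H\operatorname{Im}(\kappa x)$ for $x\in\mathbb C$ completes the proof. ∎

## References

1. Hannay, K. M., Forger, D. B. & Booth, V. Seasonality and light phase-resetting in the mammalian circadian rhythm. arXiv:1910.04844 (2019).
2. Kawamura, Y., Nakao, H., Arai, K., Kori, H. & Kuramoto, Y. Collective phase sensitivity. *Phys. Rev. Lett.* **101**, 024101 (2008).
3. Kori, H., Kawamura, Y., Nakao, H., Arai, K. & Kuramoto, Y. Collective-phase description of coupled oscillators with general network structure. *Phys. Rev. E* **80**, 036207 (2009).
4. Levnajić, Z. & Pikovsky, A. Phase resetting of collective rhythm in ensembles of oscillators. *Phys. Rev. E* **82**, 056202 (2010).
5. Ott, E. & Antonsen, T. M. Low dimensional behavior of large systems of globally coupled oscillators. *Chaos* **18**, 037113 (2008); Long time evolution of phase oscillator systems. *Chaos* **19**, 023117 (2009).
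6. Hannay, K. M., Booth, V. & Forger, D. B. Collective phase response curves for heterogeneous coupled oscillators. *Phys. Rev. E* **92**, 022923 (2015).
7. Cestnik, R. & Pikovsky, A. Exact finite-dimensional reduction for a population of noisy oscillators and its link to Ott–Antonsen and Watanabe–Strogatz theories. arXiv:2207.02302 (2022).
8. Ott, E., Platig, J. H., Antonsen, T. M. & Girvan, M. Echo phenomena in large systems of coupled oscillators. *Chaos* **18**, 037115 (2008).
9. Daido, H. Onset of cooperative entrainment in limit-cycle oscillators with uniform all-to-all interactions: bifurcation of the order function. *Physica D* **91**, 24–66 (1996).
10. Crawford, J. D. Scaling and singularities in the entrainment of globally coupled oscillators. *Phys. Rev. Lett.* **74**, 4341 (1995).
11. Dietert, H., Fernandez, B. & Gérard-Varet, D. Landau damping to partially locked states in the Kuramoto model. arXiv:1606.04470 (2016).
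12. Dietert, H. Stability of partially locked states in the Kuramoto model through Landau damping with Sobolev regularity. arXiv:1707.03475 (2017).
13. Marvel, S. A., Mirollo, R. E. & Strogatz, S. H. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos* **19**, 043104 (2009).
14. Segal, G. Unitary representations of some infinite dimensional groups. *Commun. Math. Phys.* **80**, 301–342 (1981).
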